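# Lower bounds on Branch and Bound for Nearest Neighbor prototype selection with noisy data

Claude

*Autonomous unpublished manuscript*

## Abstract

The $p$-Prototypes Nearest Neighbor model selects $p$ out of $n$ labelled objects so that the Nearest Neighbor rule based on them has least empirical cost. Carrizosa, Martín-Barragán, Plastria and Romero Morales gave two Mixed Integer Programming formulations for it, observed very long solution times, and suggested valid inequalities as a remedy. We prove limits on the formulations and on the remedy.

Fix $p$ and sample the objects from any distribution, with any dissimilarity, such that the classes overlap everywhere, ties have probability zero, and $p$ prototypes achieve lower risk than $p-1$. With high probability, every Branch and Bound tree for either formulation has $\Omega(n^p)$ leaves, whatever disjunctions on the selection variables are used. This is the order of complete enumeration. Valid inequalities for single objects reduce the number of leaves to $O(n^{p-1})$. For bounded continuous dissimilarities perturbed by independent Gaussian noise, and branching on single selection variables, this order is optimal even if the smaller formulation is given all valid inequalities involving any fixed number of objects. If, in addition, the attributes take finitely many values, that number may grow to order $n/\log n$.

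**Keywords:** Classification, Optimal Prototype Subset, Nearest Neighbor, Branch and Bound, Valid Inequalities, Probabilistic Analysis.

## 1 Introduction

A Nearest Neighbor classifier stores some labelled objects, called *prototypes*, and gives each new object the label of the least dissimilar one. Storage and query time grow with the number of prototypes, and many methods for keeping it small have followed Hart's condensed rule [13].

In the $p$-Prototypes Nearest Neighbor ($p$-PNN) model of Carrizosa et al. [2], this number is prescribed and the empirical misclassification cost is minimized. They gave two formulations, (P1) and (P2), and proved that the Linear Programming (LP) relaxation of the smaller one, (P2), is at least as tight. Even so, most of their exact runs reached a three-hour limit on databases of at most 258 objects. They proposed valid inequalities and better bounding strategies as the way forward.

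Complexity theory does not settle whether this can succeed. Selecting prototypes is $\mathcal{NP}$-Hard [2], and the related consistent subset problem has strong approximation and parameterized lower bounds [3, 11, 12]. These results concern specially built instances, and say little about a sample from a given population.

Unconditional bounds on Branch and Bound trees are known for other problems. Branching on single variables has been analysed for random knapsack [4] and $k$-median [1] instances. For general disjunctions, exponential bounds hold for the cross-polytope [5], for its Gaussian perturbations and certain packing, covering and travelling salesman instances [7], and for a family of lot-sizing instances [9]. Random data need not be hard, however: certain random binary programs with a fixed number of constraints have trees of polynomial size [6].

In this paper we give what are, to our knowledge, the first lower bounds on tree size for the $p$-PNN model. They hold with high probability over nonparametric families of distributions, and the main exponents are exact. Throughout, all $n$ objects are candidates, every error has positive cost, and branching is on the selection variables, the only integer variables in [2].

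- Let $p$ be fixed. If the classes overlap everywhere, ties have probability zero, and the $p$-th prototype lowers the best achievable risk, then (P1) and (P2) need $\Omega(n^p)$ leaves. This holds for arbitrary disjunctions, even if a small optimality gap proportional to $n$ is accepted.
- For two equally likely classes, unit costs, independent uniform dissimilarities and $p\le n^{1/8}$, they need a separate leaf for *every* feasible solution.
- Valid inequalities for single objects always allow a tree with $O(n^{p-1})$ leaves. For fixed $p$, bounded continuous dissimilarities with Gaussian noise, and branching on single variables, $\Omega(n^{p-1})$ leaves remain necessary after adding to (P2) all valid inequalities that involve at most $q$ objects. Here $q$ is any constant or, for finitely many attribute values, as large as a small multiple of $n/\log n$.

As in Dey and Shah [9], we show that a leaf cannot contain certain solutions because their average has too low a bound. We find such solutions with the sunflower lemma of Erdős and Rado [10]. The treatment of valid inequalities borrows an idea of Dey, Molinaro and Wang [8]: for a random polytope, inequalities with $q$ nonzero coefficients miss a shift of order $1/\sqrt q$. Here such a shift has to be found at all possible nodes simultaneously.

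Section 2 describes the bounds and trees under study. Section 3 deals with (P1) and (P2), and Section 4 with valid inequalities. Section 5 lists what remains open. One longer proof is given in the Appendix.

## 2 The model

### 2.1 Classification rules

Let $I=\{1,\dots,n\}$ be the objects, and let $c(i)\in C$ be the class of $i$, where $2\le|C|\le p$. Labelling an object of class $c$ as $c'$ costs $r(c'|c)$. We have $r(c|c)=0$ and, after scaling, $0<r_0\le r(c'|c)\le1$ for $c'\ne c$. Costs are *uniform* if $r(c'|c)=r_c$ for all $c'\neq c$, and *binary* if also all $r_c=1$.

Each object $i$ has a strict total order $\prec_i$ on $I$, by increasing dissimilarity $d(i,\cdot)$, with ties broken by a fixed rule. For non-empty $S\subseteq I$, put
$$e_i(S)=r(c(s)|c(i)),\qquad \pi(S)=\sum_{i\in I}e_i(S),$$
where $s$ is the first element of $S$ in $\prec_i$. A set is *feasible* if it has $p$ elements and meets every class. The least cost of a feasible set is denoted by $\pi^*$, and the convex hull of the incidence vectors of feasible sets by $X$. We write $S-s+t$ for $(S\setminus\{s\})\cup\{t\}$.

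### 2.2 Bounds

Both formulations of [2] have binary selection variables $x_s$, constrained to describe a feasible set. Formulation (P1) minimizes $\sum_{i,s}r(c(s)|c(i))\,y_{is}$ subject to
$$\sum_s y_{is}=1,\qquad 0\le y_{is}\le x_s,\qquad x_s-y_{is}\le\sum_{t\prec_i s}x_t. \tag{1}$$
Formulation (P2), for uniform costs, minimizes $\sum_i r_{c(i)}(1-z_i)$ subject to $0\le z_i\le1$ and
$$z_i\le1-x_t+\sum_{s\prec_i t,\ c(s)=c(i)}x_s\qquad\text{whenever }c(t)\ne c(i). \tag{2}$$

Say that a random set $\mathbf S$ *realizes* $x\in X$ if $\Pr(s\in\mathbf S)=x_s$ for all $s$. We define the following bounds.

- $f_0(x)=\sum_i\min \mathbb E\,e_i(\mathbf S)$, where each minimum is over the random non-empty sets realizing $x$.
- For $q\ge1$, $f_q(x)$ is the minimum of $\sum_iu_i$ over the vectors $u$ with this property: for each $Q\subseteq I$ with $|Q|\le q$, some random *feasible* set realizes $x$ and has $\mathbb E\,e_i(\mathbf S)=u_i$ for all $i\in Q$.

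Clearly $f_0\le f_1\le\dots\le f_n$, and $f_n\ge\pi^*$ on $X$.

Suppose that (P2) is strengthened by any number of valid inequalities, each containing arbitrary variables $x_s$ but at most $q$ variables $z_i$. Its LP value at $x$ is then at most $f_q(x)$. Indeed, take $z_i=1-u_i/r_{c(i)}$. Each $(x,z_Q)$ is an average of projections of feasible solutions, so it satisfies these inequalities. Likewise, $f_1$ is the best bound obtainable from (P1) or (P2) by valid inequalities that concern one object at a time.

**Proposition 1** *At every $x\in X$, the LP value of (P1) is at most $f_0(x)$. For uniform costs, the LP value of (P2) equals $f_0(x)$.*

**Proof.** Every non-empty set, with its true assignment for $i$, satisfies the constraints (1) and (2) of object $i$. Averaging shows that both LP values are at most $f_0(x)$.

For the converse, fix $i$. Let $G_t=\sum_{s\prec_i t,\ c(s)=c(i)}x_s$, and let $z$ be the largest value allowed for $z_i$. Draw $U$ uniformly from $[0,1)$. Select an object $s$ of class $c(i)$ when $U\in[G_s,G_s+x_s)$ modulo 1. At least one is always selected, since that class has total weight at least 1.

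For $t$ of another class, the set $[0,\min\{G_t,z\})\cup[z,1)$ has measure at least $x_t$, by (2). Select $t$ when $U$ lies in a fixed subset of it of measure $x_t$.

The selected set realizes $x$. If $U<z$ and an object $t$ of another class is selected, then $U<G_t$, so a selected object of class $c(i)$ precedes $t$. Thus $i$ is correctly classified with probability at least $z$. □

This recovers the comparison in [2]. It also shows that (P2) can be tightened only by using the constraints on $x$ or by combining objects. Related hull descriptions are known for lexicographic constraints [14].

### 2.3 Size of a tree

A *certificate* for a bound $f$, with gap $g\ge0$, is a finite family of convex subsets of $X$, called *leaves*, such that

- the incidence vector of each feasible set lies in some leaf;
- $f\ge\pi^*-g$ throughout every leaf.

Let $\tau(f,g)$ be the least number of leaves of a certificate. Let $\tau^{\rm var}(f,g)$ be the least number when the leaves come from a tree of branchings $x_s=0$ or $x_s=1$.

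A Branch and Bound run gives a certificate if it branches on linear disjunctions in $x$, uses a relaxation no stronger than $f$, and stops with absolute gap at most $g$. Regions discarded by probing or reduced-cost fixing count as leaves. Our lower bounds therefore hold for all branching rules, node orders and primal heuristics.

When single variables are branched on, $f_q$ also accounts for inequalities valid only at a node, because a random set realizing $x$ respects every coordinate of $x$ equal to 0 or 1.

Distinct sets $S_1,\dots,S_K$ form a *sunflower* with *kernel* $T$ if $S_k\cap S_l=T$ for all $k\ne l$. The sets $S_k\setminus T$ are its *petals*. Its *center* $\bar x$ is the average of the incidence vectors of the $S_k$. A leaf that contains a sunflower contains its center.

**Lemma 2** *Let $K\geq 2$. Any family of more than $p!\,K^p$ sets of size $p$ contains a sunflower with $K$ members. Any family of more than $p!\,K^{p-1}n$ subsets of $I$ of size $p$ contains one whose petals have at least two elements.*

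**Proof.** The first statement is due to Erdős and Rado [10], and their induction gives the second. It is vacuous for $p=1$. For $p\ge2$, either $K$ members are pairwise disjoint, or a set of fewer than $pK$ objects meets all members. In the latter case some object lies in more than $(p-1)!\,K^{p-2}n$ members. Delete it from these members and apply induction. □

## 3 The formulations (P1) and (P2)

### 3.1 General dissimilarities

Let the pairs $(v_i,c(i))$ be drawn independently from a fixed distribution on $V\times C$, where $V$ is any measurable space. Let $d(i,j)=d(v_i,v_j)$ for a measurable dissimilarity $d$. Neither symmetry nor the triangle inequality is required. *With high probability* means with probability tending to 1 as $n\to\infty$.

The *risk* $\rho$ of a tuple of labelled prototypes is the expected cost of its Nearest Neighbor rule on a new object. Let $L$ be the essential infimum of the risk of $p$ independent objects, given that they include all classes. Let $L^-$ be the essential infimum of the risk of $p-1$ independent objects, with no condition on their classes. We assume:

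- **(A1)** *No ties:* $\Pr\big(d(v_1,v_2)=d(v_1,v_3)\big)=0$.
- **(A2)** *Overlap:* almost surely, $\Pr(c(1)=c\mid v_1)>0$ for all $c\in C$.
- **(A3)** *The last prototype is useful:* $L<L^-$.

For instance, (A1) and (A2) hold for non-degenerate normal populations with Euclidean distance.

**Proposition 3** *Fix $p$ and assume (A1)–(A3). There is $\alpha>0$, independent of $n$, such that with high probability*
$$\tau(f_0,\alpha n)\ge\alpha n^p\qquad\text{and}\qquad\tau(f_1,\alpha n)\ge\alpha n^{p-|C|}.$$
*In particular, every Branch and Bound tree for (P1) or (P2) has $\Omega(n^p)$ leaves.*

To see the mechanism, let $s$ and $s'$ be of a wrong class for $i$, and let both precede an object $t$ of the right class. Both $\{s,t\}$ and $\{s',t\}$ misclassify $i$, but at their midpoint (2) allows $z_i=1/2$. Thus the relaxation underestimates the harm done by a prototype. When classes overlap, every useful prototype does some harm.

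Formally, $s$ *spoils* $i$ in $S$ if $s$ is the first element of $S$ in $\prec_i$, $c(s)\ne c(i)$, and the second element of $S$ has class $c(i)$.

**Lemma 4** *Let the feasible sets $S_1,\dots,S_K$ form a sunflower with center $\bar x$. Suppose that the petal of each $S_k$ has an element $s_k$ that spoils at least $h$ objects in $S_k$. Then*
$$f_0(\bar x)\le\frac1K\sum_k\pi(S_k)-\frac{r_0}{2}\Big(h-\frac{n|C|}{K}\Big). \tag{3}$$
*The same bound holds for $f_1(\bar x)$ if the petals have at least two elements and, for each $k$, every class in the petal of $S_k$ occurs at least twice in $S_k$.*

**Proof.** Fix $i$, and let $E_i$ be the set of indices $k$ for which $s_k$ spoils $i$ in $S_k$. Form disjoint pairs $\{k,l\}\subseteq E_i$ with $c(s_k)=c(s_l)$, leaving at most $|C|$ indices unpaired.

In each pair, let $t_k,t_l$ be the second elements of $S_k,S_l$ in $\prec_i$, and name the indices so that $t_k\preceq_i t_l$. Replace the two sets by
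$$S_k-s_k,\qquad S_l+s_k.$$
Since $s_k\notin S_l$, the sum of the incidence vectors is unchanged. The first new set classifies $i$ correctly. The second begins with $s_k$ or $s_l$, so its cost for $i$ equals that of $S_l$. Each pair therefore saves at least $r_0$.

A uniformly chosen member of the modified list realizes $\bar x$, and its expected cost for $i$ is at most
$$\frac1K\sum_ke_i(S_k)-\frac{r_0}{2K}\big(|E_i|-|C|\big).$$
Summing over $i$ and using $\sum_i|E_i|\ge Kh$ gives (3).

For $f_1$, choose $b\ne s_l$ in the petal of $S_l$, and use instead
$$S_k-s_k+b,\qquad S_l+s_k-b.$$
Both sets are feasible by the assumption on classes. We have $t_k\preceq_i t_l\preceq_i b$ and $b\notin S_k$, so the first set still begins with $t_k$. The second still begins with $s_k$ or $s_l$, and the saving is the same. □

**Proof of Proposition 3.** Let $\delta=(L^--L)/2$. By (A2) there is $\eta>0$ such that
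$$V_\eta=\{v:\Pr(c\mid v)\ge\eta\ \text{ for all }c\in C\}$$
has probability at least $1-\delta/2$. Put
$$\beta=\eta\delta/2,\qquad\varepsilon=\min\{\delta,\ r_0\beta/16\},\qquad K=\lceil4|C|/\beta\rceil.$$
Call a $p$-tuple of labelled prototypes *good* if it includes all classes and has risk at most $L+\varepsilon$. Good tuples have positive probability. By the law of large numbers for U-statistics, there is $\gamma>0$ such that, with high probability, $I$ has at least $\gamma n^p$ good subsets.

For almost every good tuple, deleting any one prototype $s$ leaves a risk of at least $L^-$, which is an increase of at least $\delta$. Since costs lie in $[0,1]$, the rules with and without $s$ disagree on a subset of $V$ of probability at least $\delta$. At almost every point of this subset, by (A1), $s$ is the nearest prototype and the second nearest has another class. If the point also lies in $V_\eta$, a new object there has that other class with probability at least $\eta$. Hence $s$ spoils a new object with probability at least $\beta$.

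Given the objects in a set $S$ of size $p$, the other $n-p$ objects are independent. Put $\omega_n=2\sqrt{pn\log n}$. Hoeffding's inequality and a union bound show that, with high probability,
$$|\pi(S)-n\rho(S)|\le\omega_n\qquad\text{for all $S$ of size $p$}, \tag{4}$$
and each member of each good set spoils at least $\beta n-\omega_n\ge3\beta n/4$ objects. Almost surely every feasible set has risk at least $L$. So by (4), good sets have cost at most $\pi^*+\varepsilon n+2\omega_n$.

By Lemma 4, for large $n$ the center of any sunflower of $K$ good sets satisfies
$$f_0(\bar x)\le\pi^*+\varepsilon n+2\omega_n-\frac{r_0\beta n}4<\pi^*-\frac{r_0\beta n}8. \tag{5}$$
No leaf of a certificate with gap $r_0\beta n/8$ contains such a sunflower. By Lemma 2, each leaf contains at most $p!\,K^p$ good sets, which proves the first bound.

The second bound is trivial for $p=|C|$, so let $p>|C|$. For a good set $S$, let $S^\circ$ consist of the members that are alone in their class. Then $|S^\circ|\le|C|-1$, so at least $\gamma n^p/(n+1)^{|C|-1}$ good sets share the same $S^\circ$.

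In a sunflower of $K$ of these sets, $S^\circ$ lies in the kernel. If the petals have at least two elements, Lemma 4 gives (5) for $f_1$. By Lemma 2, each leaf therefore contains at most $p!\,K^{p-1}n$ of these sets, and the second bound follows. □

**Remark 5** The bound applies to instances that are otherwise easy. Let $v$ be uniform on $[0,p]$, with the usual distance and binary costs. Let two classes alternate on the unit intervals, and flip each label with probability $\eta\in(0,1/2)$.

Prototypes near the midpoints of the intervals show that $L=\eta$. A rule with $p-1$ prototypes changes class at most $p-2$ times, so it is constant on one of the intervals $(j-\frac12,j+\frac12)$, $1\le j<p$. Hence $L^-\ge\eta+(1-2\eta)/(2p)$, and (A1)–(A3) hold. Branch and Bound needs $\Omega(n^p)$ leaves, although dynamic programming over consecutive prototypes takes $O(pn^2)$ time.

If $\eta=0$, then $\pi^*=o(n)$ with high probability, and one leaf certifies a gap of $\alpha n$. So (A2) cannot be omitted.

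### 3.2 Uniform dissimilarities

The constant in Proposition 3 may be very small. In the simplest random model the number of leaves can be found exactly, and $p$ may grow with $n$.

**Proposition 6** *Let the objects be assigned independently to two equally likely classes, with binary costs. Let $d(i,j)=d(j,i)$, $i<j$, be uniform on $[1,2]$, independent of each other and of the classes. If $2\le p\le n^{1/8}$, then with high probability $\tau\big(f_0,\,n/(40p^3)\big)$ equals the number of feasible sets.*

**Proof.** Given the classes in $S$, the objects outside $S$ are misclassified independently with probability $1/2$. So (4) holds with $\rho=1/2$, and all feasible sets have cost at most $\pi^*+2\omega_n$. Note that $\omega_n=o(n/p^3)$.

For distinct feasible sets $S,S'$, fix $s\in S\setminus S'$, $s'\in S'\setminus S$ and $t\in S$ with $c(t)\ne c(s)$. Consider the objects $i\notin S\cup S'$ of class $c(t)$ for which $\prec_i$, restricted to $S\cup S'$, begins with $s',s,t$. Given the classes in $S\cup S'$, each outside object has this property independently with probability at least $1/(16p^3)$. By Hoeffding's inequality, with high probability there are at least $n/(18p^3)$ such objects for each of the at most $n^{2p}$ pairs.

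For such an object, moving $s$ from $S$ to $S'$ corrects the decision of $S$ and leaves that of $S'$ unchanged. At the midpoint $\bar x$ of the two sets, for large $n$,
$$f_0(\bar x)\le\pi^*+2\omega_n-\frac n{36p^3}<\pi^*-\frac n{40p^3}.$$
Hence no leaf contains two feasible sets. One leaf for each is always enough. □

## 4 Valid inequalities

### 4.1 One object at a time

Using the cardinality constraint inside the constraints of each object saves a factor $n$.

**Proposition 7** *For every instance, $\tau^{\rm var}(f_1,0)\le(n+1)^{p-1}$.*

**Proof.** Branch on $x_1,x_2,\dots$ in turn, and stop when $p-1$ variables equal 1 or all variables are fixed. The leaves correspond to the subsets of $I$ of size at most $p-1$. Those with fewer than $p-1$ ones are empty. In any other leaf only one prototype remains to be chosen, so $x$ determines the law of a random feasible set realizing it. Then $f_1(x)=\mathbb E\,\pi(\mathbf S)\ge\pi^*$. □

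### 4.2 Many objects at a time

We now show that, when the dissimilarities are noisy, combining objects does not lower this exponent.

Let $V$ be a separable metric space, and let $d_0$ be bounded and continuous on $V\times V$. Draw the pairs $(v_i,c(i))$ independently from any distribution in which every class has positive probability. Fix $\sigma>0$, however small, and put $d(i,i)=0$ and
$$\log d(i,j)=d_0(v_i,v_j)+\sigma\xi_{ij}\qquad(i\ne j). \tag{6}$$
Here the $\xi_{ij}=\xi_{ji}$ are standard normal variables, independent of each other and of the objects. The logarithm only keeps $d$ positive and does not affect the orders $\prec_i$. Assumptions (A1)–(A3) are not needed.

**Proposition 8** *Fix $p$ and consider model (6). There is $\alpha>0$, independent of $n$, such that for $g=\alpha n/\sqrt q$, with high probability,*
$$\tau^{\rm var}(f_q,g)\ge\alpha n^{p-1}\qquad\text{and}\qquad\tau(f_q,g)\ge\alpha\Big(\frac n{q\log n}\Big)^{p-1},$$
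*in each of the following cases:*

*(a) $q\ge1$ is fixed, and $\alpha$ may depend on $q$;*

*(b) $V$ is finite and $1\le q\le\alpha n/\log n$, and $\alpha$ does not depend on $q$.*

Let $B_1,\dots,B_p$ be disjoint sets of objects, each within one class, and together meeting all classes. The *box* they define is the family of sets with one element from each $B_j$. All its members are feasible. The following lemma takes the place of Lemma 4.

**Lemma 9** *In model (6) with fixed $p$, there are constants $\alpha_1,\Lambda>0$ with this property. Let $1\le q\le\alpha_1n/\log n$ and $K=2\lceil\Lambda q\log n\rceil$. With high probability, for every box $\mathcal B$, the center $\bar x$ of every sunflower of $K$ members of $\mathcal B$ with petals of size at least two satisfies*
$$f_q(\bar x)\le\max_{S\in\mathcal B}\pi(S)-\frac{\alpha_1n}{\sqrt q}.$$

Its proof is in the Appendix.

**Proof of Proposition 8.** We first find a large box of nearly optimal sets. Let the risk $\rho$ now include the average over the noise. Then (4) holds with high probability, as before. For fixed classes, $\rho$ is continuous in the positions of the prototypes, by bounded convergence.

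Let $L$ be the infimum of $\rho$ over the tuples that include all classes and have each prototype in the support of its class. Almost surely, all feasible sets have risk at least $L$.

In case (a), put $\varepsilon=\alpha_1/(3\sqrt q)$. By continuity there are classes $c_1,\dots,c_p$ covering $C$ and open sets $V_1,\dots,V_p$ such that each $V_j\times\{c_j\}$ has positive probability and $\rho\le L+\varepsilon$ on their product. In case (b) the infimum is attained, and the same holds with $\varepsilon=0$ and single points $V_j$.

Split $I$ in advance into $p$ nearly equal groups. Let $B_j$ consist of the objects of group $j$ that lie in $V_j\times\{c_j\}$. For some $\gamma>0$, with high probability all $|B_j|\ge\gamma n$, and every member of the resulting box $\mathcal B$ has cost at most $\pi^*+\varepsilon n+2\omega_n$.

Take $\alpha\le\alpha_1/3$ small enough. In both cases, for large $n$,
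$$2\omega_n<\frac{\alpha_1n}{3\sqrt q}\qquad\text{and}\qquad K\le\frac{\gamma n}2.$$
By Lemma 9, no leaf contains a sunflower of $K$ members of $\mathcal B$ with petals of size at least two. Lemma 2 then gives
$$\tau(f_q,g)\ge\frac{(\gamma n)^p}{p!\,K^{p-1}n},$$
which is the second bound.

For the first bound, consider a certificate given by a tree of single-variable branchings. We may assume that no variable is repeated on a path. Walking down from the root, call $B_j$ *open* until one of its variables is set to 1. Call a branching *relevant* if its variable belongs to an open $B_j$. At all other branchings, take the branch $x_s=0$.

Let $m=\lfloor\gamma n/2\rfloor$. Suppose that the relevant branchings so far have produced at most $p-2$ ones and at most $m$ zeros. Then at least two sets $B_j$ are open, and every open set has at least $K$ unfixed variables. The current node therefore contains a forbidden sunflower, whose kernel consists of the objects fixed to 1. So this node is not a leaf.

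Consequently, we can follow at the relevant branchings any binary word that has at most $m$ zeros, has exactly $p-1$ ones, and ends in a one. No such word is a prefix of another, so they lead to disjoint subtrees. Their number is $\binom{m+p-1}{p-1}=\Omega(n^{p-1})$. □

The orders in Proposition 6 have the same law as those of model (6) when $V$ is a single point. For these instances the results combine as follows.

**Corollary 10** *Fix $p$ and draw an instance as in Proposition 6. For some $\alpha>0$ and any choice of $1\le q\le\alpha n/\log n$, with high probability*
$$\tau^{\rm var}(f_0,0)=\Theta(n^p),\qquad\tau^{\rm var}(f_q,0)=\Theta(n^{p-1}),\qquad\tau^{\rm var}(f_n,0)=1.$$

## 5 Conclusion and further research

For fixed $p$ and under (A1)–(A3), Branch and Bound on the formulations of [2] saves at most a constant factor over enumeration, even on a line. For the perturbed dissimilarities (6) and branching on single variables, inequalities for one object already attain the best exponent available to inequalities for any fixed number of objects.

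These statements are asymptotic. Except in Proposition 6, the constants depend on $p$ and on the distribution, so useful savings on a particular database are not excluded. Nor do the results cover branching on the variables $z_i$, dense cuts, cuts that remove feasible but non-optimal solutions, or inequalities linking the variables $y_{is}$ of different objects. These are the natural places to look for a better exact method.

Two questions remain open. The first is whether general disjunctions really help when $q$ is large, since the two bounds of Proposition 8 then differ. The second is whether a bound like that of Proposition 8 holds for continuous data with exact Euclidean distances.

## Appendix

Lemma 9 rests on a fact about random matrices. The first two steps of its proof are a standard combination of anticoncentration and nets, as in [15]. The third discards a few rows, which makes the failure probability small enough for a union bound over all sunflowers. We write $w_A$ for the vector $w$ with its coordinates outside $A$ set to zero.

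**Lemma 11** *For each $\nu>0$ there are $\kappa,\Lambda>0$ with this property. Let $n\ge2$, $1\le q\le n$ and $D\ge\Lambda q\log n$. Let $\Delta$ be an $n\times D$ matrix with entries in $[-2,2]$. Suppose that the rows outside a set $A$ are fixed, and that the entries of the rows in $A$ are independent, each with variance at least $\nu$. Then for every integer $\ell\ge1$, with probability at least $1-e^{-\kappa\ell D}$, there is $A'\subseteq A$ with $|A'|\ge|A|-\ell q$ such that*
$$\|\Delta^{\top}w\|_1\ge\kappa D\,\|w_{A'}\|_2\qquad\text{for all $w$ with at most $q$ nonzero entries.} \tag{7}$$

**Proof.**

1. *One vector.* Fix a Euclidean unit vector $w$ supported on $A$, and any $y\in\mathbb R^D$. The coordinates $\zeta_k$ of $\Delta^\top w+y$ are independent, with variances $W_k\ge\nu$. The centered summands of $\zeta_k$ are bounded by 4, so its fourth central moment is at most $3W_k^2+16W_k$. Hence
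$$\mathbb E\,\zeta_k^4\le8(3+16/\nu)\,(\mathbb E\,\zeta_k^2)^2.$$
By the Paley–Zygmund inequality, $\Pr(|\zeta_k|\ge\sqrt\nu/2)\ge\phi$ for some $\phi>0$ depending only on $\nu$. By Chernoff's bound, at least $\phi D/2$ coordinates are this large, except with probability $e^{-\phi D/8}$. With $\kappa=\phi\min\{1,\sqrt\nu\}/32$ we obtain
$$\Pr\big(\|\Delta^\top w+y\|_1<3\kappa D\big)\le e^{-4\kappa D}. \tag{8}$$

2. *One support.* Let $|Q|\le q$ and $\emptyset\ne N\subseteq Q\cap A$. Let $E(Q,N)$ be the event that some $w$ supported on $Q$ has $\|w_N\|_2=1$ and $\|\Delta^\top w\|_1<\kappa D$. Condition on all rows outside $N$.

   Every vector $a$ supported on $N$ satisfies $\|\Delta^\top a\|_1\le2\sqrt q\,D\|a\|_2$. So, for $w$ as in the event, $y=\Delta^\top w_{Q\setminus N}$ has $\|y\|_1\le(2\sqrt q+\kappa)D$. It also lies in a fixed subspace of dimension at most $q$.

   In a normed space of dimension at most $q$, any subset of a ball of radius $R$ contains an $\epsilon$-net with at most $(1+2R/\epsilon)^q$ points. Use such nets to approximate $w_N$ within $\kappa/(2\sqrt q)$ in the Euclidean norm, and $y$ within $\kappa D$ in the $\ell_1$ norm. If $E(Q,N)$ occurs, then the event in (8) occurs for some pair of net points. For $\Lambda$ large enough, the conditional probability of $E(Q,N)$ is thus at most
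$$(3+4\sqrt q/\kappa)^{2q}\,e^{-4\kappa D}\le e^{-2\kappa D}.$$

3. *Discarding rows.* Start with $A_0=A$. If (7) fails for $A'=A_{j-1}$, let $Q_j$ be the support of a violating vector, and put
$$N_j=Q_j\cap A_{j-1},\qquad A_j=A_{j-1}\setminus Q_j.$$
Then $N_j\ne\emptyset$ and $E(Q_j,N_j)$ occurs. If the process stops in fewer than $\ell$ steps, we have the required $A'$.

   Consider a fixed sequence $Q_1,\dots,Q_\ell$, which determines the sets $N_j$. The events before step $j$ depend only on rows outside $N_j$. By step 2, all $\ell$ events occur with probability at most $e^{-2\kappa\ell D}$. For $\Lambda\ge1/\kappa$ there are at most $n^{q\ell}\le e^{\kappa\ell D}$ sequences, and the result follows. □

**Proof of Lemma 9.** Condition on the pairs $(v_i,c(i))$. With high probability each class contains at least a fixed positive fraction of the objects, and we assume this. The constants below do not depend on $n$, $q$ or the box.

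Write each member of a box as a $p$-tuple, with its element of $B_j$ in position $j$. A sunflower $S_1,\dots,S_K$ is then one of at most $n^{pK}$ lists of tuples. Fix such a list. Its kernel $T$ occupies the same positions in all tuples, and each position has a single class.

Choose two petal positions, and let $a_k,b_k$ be the elements of $S_k$ in them. Since $|C|\ge2$, one of the following can be arranged.

- *Case 1:* $c(a_k)\ne c(b_k)$. If $T\ne\emptyset$, let $t$ be any element of $T$.
- *Case 2:* $c(a_k)=c(b_k)\ne c(t)$ for some $t\in T$.

Let $D=K/2$. For $1\le k\le D$, exchange $a_k$ and $a_{k+D}$ to obtain
$$\tilde S_k=S_k-a_k+a_{k+D},\qquad\tilde S_{k+D}=S_{k+D}-a_{k+D}+a_k.$$
These sets belong to the box too. Define
$$\Delta_{ik}=e_i(S_k)+e_i(S_{k+D})-e_i(\tilde S_k)-e_i(\tilde S_{k+D})\in[-2,2].$$

1. *Many rows are random.* Let $A$ consist of the objects $i\notin\bigcup_kS_k$ of class $c(a_1)$ that satisfy, when $T\neq\emptyset$,
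$$0\le\log d(i,t)\le1,\qquad\log d(i,t')>1\quad\forall t'\in T-t. \tag{9}$$
For given $T$ and $t$, the events (9) are independent over $i\notin T$. Their probabilities are bounded below, since $d_0$ is bounded. Hoeffding's inequality and a union bound give $\gamma_1>0$ such that, with high probability, at least $3\gamma_1n$ objects of each class satisfy (9) for every choice of $T$ and $t$. We will choose $\alpha_1$ so that $pK\le\gamma_1n$. Then $|A|\ge2\gamma_1n$ for all lists.

   Reveal the noise on the pairs that meet $T$, which determines $A$. Then reveal all the remaining noise except that between $A$ and the petals. The rows of $\Delta$ outside $A$ are now fixed. The entries of the rows in $A$ depend on disjoint sets of unrevealed variables, so they are independent.

2. *Their entries vary.* Fix $i\in A$ and $k$, and write $a,b,a',b'$ for $a_k,b_k,a_{k+D},b_{k+D}$. Call $s$ *near* if $\log d(i,s)<0$, and *far* if $\log d(i,s)>1$. Consider outcomes in which all other elements of the two petals are far.

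   - If all four elements are near, in the order $a,a',b,b'$, then all four sets classify $i$ correctly, and $\Delta_{ik}=0$.
   - In Case 1, if all four are near, in the order $b',a,b,a'$, then only $S_k$ classifies $i$ correctly, and $\Delta_{ik}=-r(c(b)|c(i))$.
   - In Case 2, if $a,b$ are near and $a',b'$ are far, then only $S_{k+D}$ misclassifies $i$, and $\Delta_{ik}=r(c(t)|c(i))$.

   Each outcome has probability bounded below by a positive constant. Hence $\Delta_{ik}$ has variance at least a constant $\nu>0$.

3. *All sunflowers at once.* Take $\kappa$ and $\Lambda$ from Lemma 11, and put $\ell=\lceil3p\log n/\kappa\rceil$. Choose $\alpha_1\le\kappa\gamma_1/4$ so small that $pK\le\gamma_1n$ and $\ell q\le\gamma_1n$ whenever $1\le q\le\alpha_1n/\log n$ and $n$ is large.

   For one list, the conclusion of Lemma 11 fails with probability at most $n^{-3pD}$. There are at most $n^{2pD}$ lists. So with high probability, every list has a set $A'$ that satisfies (7) and $|A'|\ge\gamma_1n$.

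4. *A cheap fractional solution.* For $\theta\in[-1,1]^D$, give probability $(1+\theta_k)/(2K)$ to each of $S_k,S_{k+D}$, and probability $(1-\theta_k)/(2K)$ to each of $\tilde S_k,\tilde S_{k+D}$. This defines a random feasible set realizing $\bar x$. Its vector of expected costs is
$$\bar e+\frac{\Delta\theta}{2K},$$
where $\bar e$ is the average cost vector of the $2K$ sets. In particular, $\sum_i\bar e_i\le\max_{S\in\mathcal B}\pi(S)$.

   Put $\lambda=\kappa/(4\sqrt q)$. Let $u_i=\bar e_i-\lambda$ for $i\in A'$, and $u_i=\bar e_i$ otherwise. For $|Q|\le q$, consider the compact convex set
$$Z_Q=\{(\Delta\theta)_Q/(2K):\theta\in[-1,1]^D\}.$$
By (7), its support function at any $w$ supported on $Q$ is
$$\frac{\|\Delta^\top w\|_1}{2K}\ \ge\ \frac\kappa4\|w_{A'}\|_2\ \ge\ \lambda\|w_{A'}\|_1\ \ge\ w^\top(u-\bar e).$$
By the separation theorem, $(u-\bar e)_Q\in Z_Q$. Thus, for each $Q$, some $\theta$ gives expected cost $u_i$ to every $i\in Q$. This is the condition in the definition of $f_q$, and therefore
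$$f_q(\bar x)\le\sum_iu_i\le\max_{S\in\mathcal B}\pi(S)-\frac{\kappa\gamma_1n}{4\sqrt q}\le\max_{S\in\mathcal B}\pi(S)-\frac{\alpha_1n}{\sqrt q}.\qquad\square$$
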